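# Privacy versus frequency deviation in keyless optimal dispatch with noisy frequency meters

Claude

*Autonomous unpublished manuscript*

**Abstract.** To reach an optimal dispatch, the units of a power network must exchange information about their private demands, either in messages that can be intercepted or through the frequency. We determine the trade-off between the two. The setting is the linear swing model with independent standard Gaussian demand steps, frequency meters with white noise, no pre-shared secrets, and an eavesdropper who reads every message and knows the design. For every balanced linear dispatch rule, the pairs (leaked information, normalized frequency energy) attainable at dispatch error $\varepsilon$ form a polygon scaled by $\log(1/\varepsilon)$, up to additive constants independent of $\varepsilon$. The lower bound covers nonlinear, time-varying, randomized and interactive schemes. It is attained by linear schemes that use a common clock and the total damping. For quadratic-cost dispatch among $N$ units, the vertices are $(N,0)$, $(1,1)$ and $(0,N)$, and no scheme with bounded leakage converges exponentially. We also construct a scheme that converges to the exact optimum with arbitrarily small total leakage.

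## I. Introduction

**Motivation and literature survey:** Secondary frequency control restores the nominal frequency and allocates a change in demand at least cost. The optimal output of each unit depends on the demands of the others, so the communicated signals may expose private data.

Kasis, Khan, Polycarpou and Timotheou [1] studied privacy, optimality and stability together. They perturb a primal-dual controller with a time-varying gain and an additive mask. Against an eavesdropper who reads all signals of a unit, knows the dynamics, and knows that the perturbation vanishes, they protect the transient but not the steady state. Their steady-state guarantee in that case needs a signal that the eavesdropper misses [1, Propositions 4 and 5]. To retain stability, they bound the mask by a multiple of the local frequency deviation. This raises the question of whether every scheme must pay for privacy in frequency deviation, and at what rate.

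Related designs rely on unobserved links [2] or on encryption [3], or accept a higher dispatch cost [4]. When agents interact only through observed messages, differential privacy is incompatible with exact averaging [5]. That obstruction does not cover a power network, where the frequency also carries information.

The closest quantitative results are in information theory. Tyagi, Narayan and Gupta [6] characterize when a function of given correlated sources can be computed secretly by public discussion. Chou and Kliewer [7] study the leakage of function computation with one public transmission per user. Chou, Kliewer and Yener [8] find the exact trade-off between leakage and pre-shared randomness for a finite-field sum sent one way to a fusion center. Secure computation through the superposition in a physical channel is studied in [9]. To our knowledge, the trade-off has not been determined when interaction is unrestricted, each party needs its own linear function, and all secrecy must come from a physical channel.

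**Contribution:** We use the network model of [1] with Gaussian demand steps and one addition: the secondary controllers read the frequency through noisy meters. Without noise, the frequency would be a hidden channel of unlimited capacity. For units that share no prior secret, we obtain the following results.

1. For every balanced linear dispatch rule, we determine the attainable pairs of leakage $L$ and frequency energy $F$ at error $\varepsilon$, up to additive constants (Theorems 1 and 2). For the dispatch problem of [1], the two binding constraints are
$$L+(N-1)F\ \ge\ N\log\tfrac1\varepsilon-O(1),\qquad (N-1)L+F\ \ge\ N\log\tfrac1\varepsilon-O(1).$$
2. For that problem, bounded leakage about even one demand limits the convergence rate to order $t^{-1/2}$, in an integrated sense (Proposition 1).
3. The unobserved signal of [1] can be dispensed with, at the price of slow convergence, a common clock and knowledge of the total damping. One scheme reaches the exact optimum with arbitrarily small total leakage, although all messages and meter readings are public (Theorem 3).

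The lower bound combines the dependence-balance argument from secret key agreement [10], [11] with an entropy form of Maldague's regularized Brascamp–Lieb inequality [12], [13]. The link between such inequalities and entropy is developed in [14] and used for common randomness in [15]. The constructions run gather-and-broadcast control [16] with the decreasing gain of the Schalkwijk–Kailath feedback code [17]. What is new is that these tools give matching bounds for every balanced linear rule.

**Paper structure:** Section II formulates the problem and Section III gives the lower bounds. Sections IV and V present the two schemes, and Section VI concludes. The proofs are in the Appendix.

**Notation:** The Euclidean or operator norm is $|\cdot|$, and $\|X\|=(\mathbb E|X|^2)^{1/2}$. The standard basis vectors are $e_i$, and $\mathbf 1$ is the all-ones vector. Entropy $H$, mutual information $I(\cdot\,;\cdot)$ and relative entropy $\mathrm{KL}$ are in nats. For $\varepsilon\in(0,1)$ we write $R=\log(1/\varepsilon)$. Constants $C$ may change between lines and never depend on $\varepsilon$ or on time.

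## II. Problem Formulation

### A. Power network model

There are $N\ge2$ units on a connected network. Unit $i$ is located at bus $b(i)$ and has uncontrollable demand $\ell_i$. Its supply $g_i$ is its generation, or the negative of its controllable demand. The model of [1] can be written as
$$M_j\ddot\theta_j+D_j\dot\theta_j+\sum_kB_{jk}(\theta_j-\theta_k)=\sum_{i:\,b(i)=j}(g_i-\ell_i),\tag{1}$$
$$g_i=G_i(s)(u_i-\omega_i),\qquad G_i(s)=h_i+\frac{m_i}{1+\tau_is},\qquad \omega_i=\dot\theta_{b(i)}.\tag{2}$$
Here $M_j,D_j,h_i,\tau_i>0$ and $m_i\ge0$. The susceptances $B_{jk}=B_{kj}$ are positive on lines and zero otherwise. The system is at rest until time $0$, when the demand steps to a standard Gaussian vector $\ell\in\mathbb R^N$.

Each $G_i$ has a proper stable inverse, so we may take the set-point $v_i=G_i(s)u_i$ as the control variable. Let $w=v-\ell$, and let $D=\sum_jD_j+\sum_iG_i(0)$ be the total damping. The next lemma splits the frequency into a common part and a transient.

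**Lemma 1.** *The system from $w$ to $(\omega,g-v)$ is exponentially stable. There are $C,\gamma>0$ and a matrix function $\Phi$ with $|\Phi(t)|\le Ce^{-\gamma t}$ such that, for right-continuous $w$ of locally bounded variation that vanishes for $t<0$,*
$$\omega(t)=\frac{\mathbf 1^Tw(t)}{D}\mathbf 1+\varphi(t),\qquad \varphi(t)=\int_{[0,t]}\Phi(t-t')\,dw(t').\tag{3}$$
*If $w$ is constant on $[t_0,t]$, then*
$$\|\varphi(t)\|\le Ce^{-\gamma(t-t_0)}\sup_{t'\le t}\|w(t')\|,\tag{4}$$
*and the same bound holds for $g_i(t)-v_i(t)+G_i(0)\mathbf 1^Tw(t)/D$.*

### B. Cost minimization and dispatch rules

The problem in [1] is to minimize $\sum_iq_ig_i^2/2$ subject to $\mathbf 1^Tg=\mathbf 1^T\ell$, where $q_i>0$. Its solution is $g=A\ell$ with
$$A=c\mathbf 1^T,\qquad c_i=q_i^{-1}\Big/\sum_kq_k^{-1}.\tag{5}$$

More generally, a *dispatch rule* is any public matrix $A\in\mathbb R^{N\times N}$ that is balanced, meaning $\mathbf 1^TA=\mathbf 1^T$. We denote its rows by $a_i^T$. Rules other than (5) arise when tie-line flows or congested line flows must keep their pre-disturbance values.

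### C. Schemes, eavesdropper and privacy

Unit $i$ knows $\ell_i$ and a private random seed $r_i$. Its secondary controller observes the physical system only through a meter
$$dY_i=\omega_i\,dt+\sigma\,dW_i,\qquad Y_i(0)=0,\quad\sigma>0.\tag{6}$$
The demands, the seeds and the standard Brownian motions $W_i$ are mutually independent.

**Definition 1.** A *scheme* has a fixed ordered schedule of messages, with finitely many in each bounded time interval. Each message has a time, a sender and recipients, and takes values in a standard Borel space. Every message sent by unit $i$, and its set-point $v_i(t)$, is a measurable function of $\ell_i$, $r_i$, the past of $Y_i$ and the messages it has received. The closed loop must have a solution adapted to a filtration in which $W$ is a Brownian motion and $(\ell,r)$ is measurable at time $0$.

A message may be a whole signal segment, so the definition includes continuous communication with any positive delay.

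The eavesdropper is passive and external, and has unlimited computing power. It knows the network, the rule and the scheme, including its limiting behavior. It therefore has the knowledge called K1, K2 and K3 in [1], for all units.

**Definition 2.** Let $\mathcal M$ be all messages up to time $T$, and $\mathcal M_i$ those sent or received by unit $i$. The *leakages*, the *frequency energy* and the *dispatch error* are
$$L(T)=I(\ell;\mathcal M),\qquad L_i(T)=I(\ell_i;\mathcal M_i),$$
$$F(T)=\frac1{2\sigma^2}\int_0^T\|\omega(t)\|^2dt,\qquad \mathrm{err}(T)=\|v(T)-A\ell\|.$$

The leakage $L$ also bounds the information revealed about the steady-state dispatch $A\ell$.

### D. Problem statement

**Problem 1.** Given $A$ and $\varepsilon$, find the pairs $(L(T),F(T))$ attainable with $\mathrm{err}(T)\le\varepsilon$. Determine also whether exact convergence is compatible with small leakage.

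## III. Limits on privacy

### A. The trade-off polygon

For a subspace $P\subseteq\mathbb R^N$, define
$$\rho(P)=\big(\dim P-\#\{i:e_i\in P\}\big)+\#\{i:a_i\notin P+\mathbb Re_i\}.\tag{7}$$
To interpret (7), suppose that the quantities $p^T\ell$ with $p\in P$ are made public. The first term counts the dimensions of $P$ that remain after units have announced what they individually can. The second counts the units that still cannot compute their own dispatch. Let
$$\Pi_A=\operatorname{conv}\{(\dim P,\rho(P)):P\subseteq\mathbb R^N\}+[0,\infty)^2.$$
Only finitely many pairs occur, so $\Pi_A$ is an unbounded polygon.

**Theorem 1.** *For every dispatch rule $A$ there is a constant $C$, depending only on $A$, with the following property. If a scheme has $\mathrm{err}(T)\le\varepsilon<1$ and finite $L(T)$ and $F(T)$, then*
$$\big(L(T),\,F(T)+C\big)\in R\,\Pi_A.$$

The proof uses the meter equation (6) but not the dynamics (1)–(2). The bound therefore also holds for nonlinear and lossy networks. For the problem of [1], the polygon is explicit.

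**Corollary 1.** *For the rule (5),*
$$\Pi_A=\{(l,f)\in[0,\infty)^2:\ l+(N-1)f\ge N,\ \ (N-1)l+f\ge N\}.$$
*It is generated by the points $(N,0)$, $(1,1)$ and $(0,N)$.*

The three points correspond to revealing all demands, only their total, and nothing. Starting from $(N,0)$, each unit of frequency energy removes $N-1$ nats of leakage, until only the total is revealed. After that, each further nat costs $N-1$ units of energy.

### B. A single unit and the speed of convergence

The next result concerns an eavesdropper who intercepts only the signals of one unit. Its first inequality has no unspecified constant.

**Proposition 1.** *Suppose that $\vartheta_i=(\sum_{j\ne i}A_{ji}^2)^{1/2}>0$, as holds for every $i$ under (5). Every scheme satisfies*
$$L_i(T)+F(T)\ge\log\frac{\vartheta_i}{\mathrm{err}(T)}.\tag{8}$$
*Moreover, there is $c_0>0$, depending only on (1), (2) and $\sigma$, such that every scheme with $\sup_TL_i(T)<\infty$ satisfies*
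$$\int_0^T\mathrm{err}(t)^2dt\ge c_0\log T-O(1)\quad\text{as }T\to\infty.\tag{9}$$

Hence a scheme whose error is bounded by a decaying exponential leaks an unbounded amount about each such demand, whatever masks or secret gains it uses.

## IV. Subspace Disclosure scheme

### A. Summation through the frequency

Suppose that unit $j$ holds a number $z_j$, and that a public estimate of $z=\sum_jz_j$ is available. For $0<\beta\le\alpha\le1$, the routine $\mathrm{Sum}(z;\alpha,\beta)$ improves the accuracy of this estimate from $\alpha$ to $\beta$.

Set $n_0=\lceil\alpha^{-2}\rceil$ and $n_1=\lceil\beta^{-2}\rceil$, and call the initial estimate $\hat z_{n_0}$. The routine has steps $n=n_0,\dots,n_1-1$, each of unit duration. During step $n$, unit $j$ applies
$$v_j=\ell_j-z_j+\hat z_n/N.\tag{10}$$
It then announces the increment $\Delta Y_j$ of its meter over the step. Announcements may be relayed between steps over any connected communication graph. All units compute
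$$y_n=\frac DN\sum_j\Delta Y_j,\qquad \hat z_{n+1}=\hat z_n-\frac{y_n}{n+1}.\tag{11}$$

**Lemma 2.** *Suppose that $\|z_j\|\le K$ for all $j$, that $\|\hat z_{n_0}-z\|\le K\alpha$, and that $\|w\|\le K$ before the routine starts. Then $\|\hat z_{n_1}-z\|\le C\beta$, and $\|w\|\le C$ throughout the routine. The routine adds at most $\log(\alpha/\beta)+C$ to $F$. The constant $C$ does not depend on $\alpha$ or $\beta$.*

Thus one unit of frequency energy buys one nat of accuracy on a sum, on every network.

### B. Description of the scheme

Choose subspaces $P_1\subseteq P_2$ and a number $\eta\in[0,1]$. Put $P_3=\mathbb R^N$ and $(\varepsilon_1,\varepsilon_2,\varepsilon_3)=(\varepsilon,\varepsilon^\eta,1)$. The scheme forms public *level-$k$ estimates* of $p^T\ell$ for $p\in P_k$. The level-3 estimates are zero. Routines are run one after another.

1. *Disclosure.* Do the following for $k=2$ and then for $k=1$. Each unit with $e_i\in P_k$ announces $\ell_i$ plus fresh Gaussian noise of variance $\varepsilon_k^2$. These vectors $e_i$ are completed to a fixed basis of $P_k$. For each added basis vector $p$, run $\mathrm{Sum}(p^T\ell;\varepsilon_{k+1},\varepsilon_k)$ with $z_j=p_j\ell_j$, starting from the level-$(k+1)$ estimate. Linearity then defines all level-$k$ estimates.

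2. *Private delivery.* For each unit $i$, let $k$ be the least index with $a_i\in P_k+\mathbb Re_i$, and fix $p\in P_k$ with $a_i-p\in\mathbb Re_i$. If $k=1$, the unit uses the level-1 estimate of $p^T\ell$. Otherwise it draws a fresh centered Gaussian mask $\zeta_i$ of variance $\varepsilon_k^2$ and adds it to its own summand. The units run $\mathrm{Sum}(p^T\ell+\zeta_i;\varepsilon_k,\varepsilon)$ from the level-$k$ estimate, and unit $i$ subtracts its mask from the result.

3. *Dispatch.* Unit $i$ adds the known quantity $(a_i-p)^T\ell$ to its estimate of $p^T\ell$ and uses the result as its set-point. The set-points are held for time $R/\gamma$, with no further messages.

### C. Optimality and privacy analysis

The next theorem shows that this scheme attains the whole polygon of Theorem 1.

**Theorem 2.** *Fix the system (1), (2), (6) and a dispatch rule $A$. There is a constant $C$ such that, for every $(l,f)\in\Pi_A$ and $\varepsilon\in(0,1)$, some Subspace Disclosure scheme ends at a time $T\le C\varepsilon^{-2}$ with*
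$$L(T)\le lR+C,\qquad F(T)\le fR+C,$$
*and with each of $\mathrm{err}(T)$, $\|g(T)-A\ell\|$ and $\|\omega(T)\|$ at most $\varepsilon$.*

Theorems 1 and 2 answer the first part of Problem 1 up to additive constants. The polygon depends only on the dispatch rule. Topology, inertia and damping affect only the constants.

## V. Exact Private scheme

We now turn to exact convergence. Fix $\kappa>0$, $T_0\ge1$ and $\alpha_0\in(0,1]$. Each unit draws a private centered Gaussian number $x^0_i$ of variance $\kappa^2$. On $[0,T_0]$, it moves its set-point linearly from $\ell_i$ to $x_i^0$.

Episodes $k=0,1,\dots$ follow. Episode $k$ consists of $N$ slots, each of length $16^k$. With $\alpha_k=2^{-k}\alpha_0$, unit $j$ applies during slot $i$ the set-point
$$v_j=x^k_j+\alpha_k\big(\mathbb 1_{\{j=i\}}x^k_j-A_{ij}\ell_j\big).\tag{12}$$
All meter increments over each slot are announced. Let $y^k_i$ be their sum for slot $i$, multiplied by $D/(16^kN)$. At the end of the episode, each unit updates its own entry according to
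$$x^{k+1}=x^k-\Gamma_k^{-1}y^k,\qquad \Gamma_k=\mathbf 1\mathbf 1^T+\alpha_kI.\tag{13}$$
The corrections are public, but the starting values are never transmitted.

**Theorem 3.** *Fix the system (1), (2), (6), a dispatch rule $A$ and $\delta>0$. For suitable $\kappa$, $T_0$ and $\alpha_0$, the Exact Private scheme has the following properties.*

*(i) Almost surely, $g(t)\to A\ell$ and $\omega(t)\to0$. Moreover, $\mathrm{err}(t)=O(t^{-1/4})$ and $F(t)=O(\log t)$, with constants that depend on $\delta$.*

*(ii) Let $\mathbb P_\ell$ be the law of all messages and meter paths on $[0,T]$, given the demand $\ell$. For all $T$ and all $\ell,\ell'\in\mathbb R^N$,*
$$\mathrm{KL}(\mathbb P_\ell\,\Vert\,\mathbb P_{\ell'})\le\delta|\ell-\ell'|^2.$$
*In particular, $\sup_TL(T)\le N\delta$.*

The guarantee covers the demands and the steady-state dispatch, and no link is assumed to be hidden. The meter readings need not be secret either, because the network adds the injections before they are measured.

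**Remark 1.** Both schemes establish what is attainable and are not proposed as replacements for the controller of [1]. They are slow, assume no capacity limits, and treat a single demand step at a known time. They need a common clock and knowledge of $A$ and $D$. The additive constants in Theorems 1 and 2 may grow with $N$.

## VI. Conclusion

For keyless schemes with noisy frequency meters and Gaussian demand steps, we have determined the trade-off between leakage and frequency energy up to additive constants, for every balanced linear dispatch rule. In this model, privacy at high accuracy must be paid for in frequency deviation, and that payment suffices even when every signal is intercepted. For the rule (5), we have not determined the best convergence exponent of a single infinite-horizon scheme with bounded total leakage. Theorem 3 and Proposition 1 place it between $1/4$ and $1/2$.

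## Appendix

### A. Proof of Lemma 1

Write $g_i-v_i=\chi_i-h_i\omega_i$, where $\tau_i\dot\chi_i=-\chi_i-m_i\omega_i$, and omit $\chi_i$ when $m_i=0$. Let $\xi$ collect the variables $\theta_j-\theta_1$, $\dot\theta_j$ and $\chi_i$. Then $\dot\xi=\mathsf A\xi+\mathsf Bw$ for constant matrices $\mathsf A$ and $\mathsf B$. For $w=0$, the positive definite function
$$\tfrac12\sum_jM_j\dot\theta_j^2+\tfrac12\sum_{j<k}B_{jk}(\theta_j-\theta_k)^2+\sum_i\frac{\tau_i\chi_i^2}{2m_i}$$
has derivative $-\sum_jD_j\dot\theta_j^2-\sum_ih_i\omega_i^2-\sum_i\chi_i^2/m_i$. By LaSalle's principle and connectivity, $\mathsf A$ is Hurwitz.

At the equilibrium $-\mathsf A^{-1}\mathsf Bw$ for a constant $w$, all frequencies agree and $g_i-v_i=-G_i(0)\omega_i$. Summing (1) shows that the common frequency is $\mathbf 1^Tw/D$.

The deviation $\tilde\xi=\xi+\mathsf A^{-1}\mathsf Bw$ obeys $d\tilde\xi=\mathsf A\tilde\xi\,dt+\mathsf A^{-1}\mathsf B\,dw$, which gives (3). Stability gives $\|\tilde\xi(t_0)\|\le C\sup_{t'\le t_0}\|w(t')\|$, and $\tilde\xi$ decays exponentially while $w$ is constant. This gives (4) and the last claim. ∎

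### B. Two auxiliary lemmas

Fix $T$, and let $O_i=(\ell_i,r_i,Y_i|_{[0,T]})$ and $O_{-i}=(O_j)_{j\ne i}$. The first lemma is a continuous-time version of the dependence-balance argument [10], [11].

**Lemma 3.** *If each $X_i$ is a discrete function of $(O_i,\mathcal M)$ with finite entropy, then*
$$\sum_iH(X_i|\mathcal M)-H(X_1,\dots,X_N|\mathcal M)\le F(T).$$
*In addition, $I(O_i;O_{-i}|\mathcal M_i)\le F(T)$ for every $i$.*

*Proof.* Assume $F(T)<\infty$. We use a standard consequence of Girsanov's theorem [18]: if $W$ is a Brownian motion and $\beta$ is an adapted drift, then the law of $W+\int\beta\,dt$ on $[0,T]$ has relative entropy at most $\frac12\mathbb E\int_0^T|\beta|^2dt$ with respect to Wiener measure.

Let $\mathbb P$ be the law of $(O_1,\dots,O_N)$, and let $\mathbb Q$ be its law when $Y$ is replaced by $\sigma W$. Applying the quoted bound conditionally on $(\ell,r)$ gives $\mathrm{KL}(\mathbb P\Vert\mathbb Q)\le F(T)$. Define the messages under $\mathbb Q$ by the same functions of $(O_1,\dots,O_N)$ as under $\mathbb P$.

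Under $\mathbb Q$ the $O_i$ are independent. Given the earlier messages, a new message is a function of a single $O_i$, so conditioning on it preserves their independence. By induction, they are independent under $\mathbb Q$ given $\mathcal M$. The chain rule and data processing now give
$$F(T)\ge\mathbb E_{\mathbb P}\,\mathrm{KL}\Big(\mathbb P_{X|\mathcal M}\Big\Vert\prod_i\mathbb Q_{X_i|\mathcal M}\Big)\ge\mathbb E_{\mathbb P}\,\mathrm{KL}\Big(\mathbb P_{X|\mathcal M}\Big\Vert\prod_i\mathbb P_{X_i|\mathcal M}\Big).$$
The second inequality holds because the product of the marginals is the closest product measure. The last expression equals the stated difference of entropies.

For the second claim, merge all units other than $i$ into one party. Then $\mathcal M_i$ is the transcript of a two-party exchange, and the same argument applies to $(O_i,O_{-i})$. ∎

Write $[Z]=\lfloor Z/\varepsilon\rfloor$, taken componentwise. An integer random variable $J$ satisfies $H(J)\le\frac12\log\big(2\pi e(\mathbb EJ^2+\frac1{12})\big)$. Hence, for $Z\in\mathbb R^n$ and any function $\psi$ of a random element $U$,
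$$\|Z\|\le K\ \Longrightarrow\ H([Z])\le nR+C,\tag{14}$$
$$\|Z-\psi(U)\|\le K\varepsilon\ \Longrightarrow\ H([Z]\,|\,U)\le C.\tag{15}$$
Here $C$ depends only on $K$ and $n$. For (15), apply the entropy bound to the components of $[Z]-[\psi(U)]$. In particular, a fixed linear change of coordinates alters these entropies by at most a constant.

The next lemma is an entropy form of [12, Theorem 1]. For completeness we give a proof, which follows the critical-subspace induction of [12], [13].

**Lemma 4.** *Let $\pi_1,\dots,\pi_N$ be linear maps on $\mathbb R^n$. Let $\lambda_0,\dots,\lambda_N\ge0$ satisfy*
$$\dim V\le\lambda_0+\sum_{i\ge1}\lambda_i\dim\pi_iV\quad\text{for every subspace }V\subseteq\mathbb R^n.\tag{16}$$
*Then, for every pair $(Z,U)$ with $\|Z\|\le K$,*
$$H([Z]\,|\,U)\le\lambda_0R+\sum_{i\ge1}\lambda_iH([\pi_iZ]\,|\,U)+C,$$
*where $C$ depends only on $K$ and the maps.*

*Proof.* We use induction on $n$, the case $n=0$ being trivial. Condition (16) contains finitely many distinct constraints, so it defines a polyhedron in the nonnegative orthant. Each point of this polyhedron dominates a convex combination of vertices. The claimed upper bound is affine and nondecreasing in $\lambda$, so it suffices to treat a vertex.

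*Case 1: equality holds in (16) for some $V$ other than $\{0\}$ and $\mathbb R^n$.* Write $Z=Z'+Z''$ with $Z'\in V$ and $Z''\in V^\perp$. Let $\pi_i''$ be the restriction of $\pi_i$ to $V^\perp$, followed by orthogonal projection onto $(\pi_iV)^\perp$. For $V''\subseteq V^\perp$,
$$\dim\pi_i(V+V'')=\dim\pi_iV+\dim\pi_i''V''.$$
Subtracting the equality for $V$ from (16) for $V+V''$ shows that the $\pi''_i$ satisfy (16) with $\lambda_0$ replaced by $0$. The restrictions of the $\pi_i$ to $V$ satisfy (16) as it stands. By induction,
$$H([Z'']\,|\,U)\le\sum_i\lambda_iH([\pi''_iZ'']\,|\,U)+C,$$
$$H([Z']\,|\,[Z''],U)\le\lambda_0R+\sum_i\lambda_iH([\pi_iZ']\,|\,[Z''],U)+C.$$
By (15), the two left sides add up to at least $H([Z]\,|\,U)-C$. Again by (15),
$$H([\pi_iZ']\,|\,[Z''],U)\le H([\pi_iZ]\,|\,[Z''],U)+C\le H([\pi_iZ]\,|\,[\pi_i''Z''],U)+C.$$
Since $\pi_i''Z''$ is a projection of $\pi_iZ$, the chain rule and (15) show that the two entropies multiplying $\lambda_i$ add up to at most $H([\pi_iZ]\,|\,U)+C$. This proves the claim in Case 1.

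*Case 2: there is no such $V$.* The constraint for $V=\{0\}$ is $\lambda_0\ge0$. Apart from sign constraints, only the constraint for $\mathbb R^n$ can therefore be active, so the vertex has exactly one nonzero coordinate. If this is $\lambda_0$, then $\lambda_0\ge n$ and (14) applies. If it is $\lambda_i$ with $i\ge1$, then (16) forces $\pi_i$ to be injective and $\lambda_i\ge1$, and (15) applies. ∎

### C. Proof of Theorem 1

Let $\pi_ix=(x_i,a_i^Tx)$ and $S_i=\operatorname{span}(e_i,a_i)$. For $V=P^\perp$,
$$\dim\pi_iV=\dim(P+S_i)-\dim P=\mathbb 1_{\{e_i\notin P\}}+\mathbb 1_{\{a_i\notin P+\mathbb Re_i\}}.$$
Comparing with (7) gives
$$\rho(P)=\sum_i\dim\pi_iV-\dim V.\tag{17}$$

Fix $\mu\ge0$ and put $\nu=\min_P\big(\rho(P)+\mu\dim P\big)$. By (17), every subspace $V$ satisfies
$$(1+\mu)\dim V\le(\mu N-\nu)+\sum_i\dim\pi_iV.$$
Taking $V=\{0\}$ shows that $\mu N-\nu\ge0$. Let $h=H([\ell]\,|\,\mathcal M)$. Lemma 4 gives
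$$(1+\mu)h\le(\mu N-\nu)R+\sum_iH([\pi_i\ell]\,|\,\mathcal M)+C.\tag{18}$$

Take $X_i=[(\ell_i,v_i(T))]$, which is a function of $(O_i,\mathcal M)$. Since $\mathrm{err}(T)\le\varepsilon$, (15) bounds both $H([\pi_i\ell]\,|\,X_i)$ and $H(X_1,\dots,X_N\,|\,[\ell])$ by constants. Lemma 3 therefore yields
$$\sum_iH([\pi_i\ell]\,|\,\mathcal M)\le F(T)+h+C.\tag{19}$$

Each value of $[\ell]$ has probability at most $\varepsilon^N$, so $h\ge NR-L(T)$. Combining this with (18) and (19), we obtain
$$F(T)+\mu L(T)\ge\nu R-C.$$
The polygon $\Pi_A$ is defined by $l\ge0$ and finitely many of the inequalities $f+\mu l\ge\nu$. Taking the largest of the corresponding constants completes the proof. ∎

### D. Proof of Corollary 1

Under (5), each $S_i=\operatorname{span}(e_i,\mathbf 1)$ has dimension two. The subspaces $\mathbb R^N$, $\mathbb R\mathbf 1$ and $\{0\}$ give the points $(N,0)$, $(1,1)$ and $(0,N)$, which generate the stated set. It remains to check both inequalities for an arbitrary $P$. Put $l=\dim P$ and $V=P^\perp$.

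Since $\dim\pi_iV\ge2-l$, equation (17) gives $\rho(P)\ge N-(N-1)l$.

Any $N-1$ of the maps $\pi_i$ determine $N-1$ coordinates and the sum of all coordinates, so they are jointly injective. Thus $\sum_{i\ne j}\dim\pi_iV\ge\dim V$ for each $j$. Summing over $j$ and using (17) gives $(N-1)\rho(P)\ge\dim V=N-l$. ∎

### E. Proof of Proposition 1

The estimate
$$\hat\ell_i=\vartheta_i^{-2}\sum_{j\ne i}A_{ji}\Big(v_j(T)-\sum_{k\ne i}A_{jk}\ell_k\Big)$$
is a function of $(O_{-i},\mathcal M_i)$. By Cauchy–Schwarz, $\|\hat\ell_i-\ell_i\|\le\mathrm{err}(T)/\vartheta_i$. The Gaussian rate-distortion bound and Lemma 3 give
$$\log\frac{\vartheta_i}{\mathrm{err}(T)}\le I(\ell_i;\mathcal M_i)+I(\ell_i;O_{-i}\,|\,\mathcal M_i)\le L_i(T)+F(T),$$
which is (8).

Let $J(T)=\int_0^T\mathrm{err}(t)^2dt$, which we may assume finite for all $T$. Split $w=(A-I)\ell+(v-A\ell)$. The first term is a step with zero sum, so by (3) its response has finite energy. The second passes through a system of finite $L^2$ gain. Hence $F(T)\le C+C_1J(T)$, where $C_1>0$ depends only on that gain and on $\sigma$.

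If $L_i$ is bounded, then (8) gives $J'\ge c_1e^{-2C_1J}$ almost everywhere, for some $c_1>0$. Integration yields $e^{2C_1J(T)}\ge1+2C_1c_1T$. This is (9) with $c_0=1/(2C_1)$. ∎

### F. Proof of Lemma 2

Put $d_n=\hat z_n-z$ and $\sigma_0=D\sigma/\sqrt N$. During step $n$ we have $\mathbf 1^Tw=d_n$. By (3),
$$y_n=d_n+b_n+\sigma_0Z_n,\qquad b_n=\frac DN\int_{\text{step }n}\mathbf 1^T\varphi\,dt,$$
where the $Z_n$ are independent standard Gaussian variables. The update (11) becomes
$$(n+1)d_{n+1}=nd_n-b_n-\sigma_0Z_n.\tag{20}$$

Let $\Lambda_n=1+\max_{n_0\le k<n}\|y_k\|$, with $\Lambda_{n_0}=1$. Split $w$ into a signal that stays constant from step $n_0$ onward and the later jumps $-y_k\mathbf 1/(N(k+1))$. Apply (4) to the first part and (3) to the jumps. Since $\sum_{k=1}^{n}e^{-\gamma(n-k)}/k\le C/n$, we obtain, for $t$ in step $n$,
$$\|\varphi(t)\|+\|b_n\|\le C\big(e^{-\gamma(n-n_0)}+\Lambda_n/n\big).\tag{21}$$
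Summing (20) and using $n_0\|d_{n_0}\|\le C\sqrt{n_0}$ gives
$$\|d_n\|\le\frac{\sigma_0}{\sqrt n}+C\,\frac{\sqrt{n_0}+\Lambda_n(1+\log n)}{n}.\tag{22}$$

Consequently $\|y_n\|\le C+C\Lambda_n(1+\log n)/n$. The coefficient of $\Lambda_n$ is bounded, and it is at most $1/2$ once $n$ exceeds a constant independent of $n_0$. Hence $\Lambda_n\le C$ uniformly in $n$ and $n_0$. The bounds on $\hat z_{n_1}-z$ and on $w$ now follow from (22) and (10).

By (3), (21) and (22), during step $n$,
$$\|\omega(t)\|\le\frac{\sigma}{\sqrt n}+C\delta_n,\qquad \delta_n=\frac{\sqrt{n_0}+\log n}{n}+e^{-\gamma(n-n_0)}.$$
The sum $\sum_{n\ge n_0}(\delta_n/\sqrt n+\delta_n^2)$ is bounded uniformly in $n_0$. The routine therefore adds to $F$ at most
$$\frac12\sum_{n=n_0}^{n_1-1}\frac1n+C\le\log\frac\alpha\beta+C.\qquad\blacksquare$$

### G. Proof of Theorem 2

*Choice of subspaces.* This step is the usual argument behind Harder–Narasimhan filtrations [19]. By (17),
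$$\rho(P)=\sum_i\big(\dim S_i-\dim(S_i\cap P)\big)+\dim P-N.$$
Since $S_i\cap(P+P')\supseteq(S_i\cap P)+(S_i\cap P')$, it follows that
$$\rho(P+P')+\rho(P\cap P')\le\rho(P)+\rho(P').$$
The minimizers of $\rho+\mu\dim$ are therefore closed under intersection.

The endpoints of a bounded edge of $\Pi_A$ with slope $-\mu$ come from minimizers $P_1$ and $P_2$ of least and greatest dimension. Since $P_1\cap P_2$ is also a minimizer, $P_1\subseteq P_2$. Fix one such pair for each bounded edge. If there is no bounded edge, let $P_1=P_2$ give the only vertex.

Every point of $\Pi_A$ dominates a point of the form
$$(l,f)=(1-\eta)\big(\dim P_1,\rho(P_1)\big)+\eta\big(\dim P_2,\rho(P_2)\big)$$
for one of these pairs, so it suffices to treat such points. The vectors $p$ used by the scheme then come from a fixed finite list.

*Accuracy.* There are at most $3N$ routines, each lasting at most $2\varepsilon^{-2}$. Applying Lemma 2 to them in order shows that the level-$k$ estimates have error at most $C|p|\varepsilon_k$, and that the final set-points have error at most $C\varepsilon$.

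During the dispatch stage, $\|\mathbf 1^Tw\|\le C\varepsilon$ because $A$ is balanced. By Lemma 1, that stage adds at most $C+C\varepsilon^2R\le C$ to $F$, and it ends with $\|\omega\|+\|g-v\|\le C\varepsilon$.

*Frequency energy.* Write $\rho=\rho'+\rho''$ for the two terms of (7). By Lemma 2, disclosure costs at most
$$\big(\eta\rho'(P_2)+(1-\eta)\rho'(P_1)\big)R+C.$$
In private delivery, $\rho''(P_2)$ units have $k=3$ and cost at most $R+C$ each. A further $\rho''(P_1)-\rho''(P_2)$ units have $k=2$ and cost at most $(1-\eta)R+C$ each. The total over all stages is at most $fR+C$.

*Leakage.* During the routines, $w$ is the sum of a public part $\hat z_n\mathbf 1/N$ and a private part $-(z_j)_j$. The response to the public part is a function of earlier messages, so subtracting it is an invertible transformation of the transcript. After subtraction, the readings in one step of a routine with sum $z$ are
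$$-\frac zD\mathbf 1+\int_{\text{step}}\varphi^{\rm pr}dt+\sigma\Delta W.$$
Here $\varphi^{\rm pr}$ is the transient caused by the private part, and is a function of $(\ell,r)$. The private part has a bounded number of jumps, each of bounded norm. Hence $\int\|\varphi^{\rm pr}\|^2dt\le C$ by (3).

Write each noise vector $\sigma\Delta W$ as the sum of two independent Gaussian vectors of covariance $\sigma^2I/2$. Let $\mathcal M'$ consist of the direct announcements and the terms $-z\mathbf 1/D$ plus the first noise vectors. Let $\mathcal M''$ consist of the transient terms plus the second noise vectors. Together they determine the transcript, and they are independent given $(\ell,r)$. Therefore
$$L\le I(\ell;\mathcal M')+I(\ell,r;\mathcal M''),\qquad I(\ell,r;\mathcal M'')\le\sigma^{-2}\int\|\varphi^{\rm pr}\|^2dt\le C,$$
where the second bound is the energy bound for a Gaussian channel.

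In $\mathcal M'$, the mean of the readings is a sufficient statistic for each nonempty routine. After scaling, it equals $z$ plus Gaussian noise of variance $\sigma_0^2/(2(n_1-n_0))\ge\beta^2/C$. Each mask enters only one routine, so it can be counted as part of that routine's noise.

Thus $\mathcal M'$ is equivalent to at most $3N$ observations of the form $p^T\ell$ plus independent Gaussian noise. For each of them there is a $k$ such that $p\in P_k$ and the noise variance is at least $\varepsilon_k^2/C$. Let $Q_k$ be the orthogonal projection onto $P_k$. Because the subspaces are nested,
$$I(\ell;\mathcal M')\le\tfrac12\log\det\Big(I+C\sum_{k=1}^3\varepsilon_k^{-2}Q_k\Big)\le R\dim P_1+\eta R(\dim P_2-\dim P_1)+C=lR+C.$$

Finally, run the scheme with $\varepsilon/C$ in place of $\varepsilon$. This brings all three errors below $\varepsilon$ and changes only the constants. ∎

### H. Proof of Theorem 3

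*Part (i).* In this part, constants may depend on $\kappa$, $T_0$ and $\alpha_0$. Let $d^k=x^k-A\ell$. Summing (12) and using $\mathbf 1^TA=\mathbf 1^T$ shows that in slot $i$ of episode $k$,
$$\mathbf 1^Tw=\mathbf 1^Td^k+\alpha_kd^k_i=(\Gamma_kd^k)_i.$$
Hence $y^k=\Gamma_kd^k+n^k$, where $n^k$ collects the averaged meter noise and the averaged transient. By (13), $d^{k+1}=-\Gamma_k^{-1}n^k$. By (4),
$$\|n^k\|\le C4^{-k}+C16^{-k}\Big(1+\max_{j\le k}\|d^j\|\Big).$$
Since $|\Gamma_k^{-1}|=2^k/\alpha_0$, the sequence $\|d^k\|$ is bounded. It follows that $\|n^k\|=O(4^{-k})$ and $\|d^k\|=O(2^{-k})$.

In episode $k$ we have $|v-A\ell|\le C(|d^k|+2^{-k}|\ell|)$, and the elapsed time is of order $16^k$. This gives $\mathrm{err}(t)=O(t^{-1/4})$. These bounds have summable expectations, so $v\to A\ell$ almost surely. Lemma 1 then gives $\omega\to0$ and $g\to A\ell$.

The matrix $\Gamma_{k+1}\Gamma_k^{-1}$ is symmetric with eigenvalues in $(0,1]$, so $\|\Gamma_{k+1}d^{k+1}\|\le\|n^k\|=O(4^{-k})$. The common part of the frequency thus has bounded energy per episode. The transient has finite total energy, because the norms of the jumps of $w$ are summable. Hence $F(t)=O(\log t)$.

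*Part (ii).* In this part, constants do not depend on $\kappa$, $T_0$ or $\alpha_0$. Substituting $x^k=d^k+A\ell$ splits $w=w^d+w^\ell$. During the initial ramp,
$$w^d=(t/T_0)\,d^0,\qquad w^\ell=(t/T_0)(A-I)\ell.$$
In slot $i$ of episode $k$,
$$w^d=d^k+\alpha_kd_i^ke_i,\qquad w^\ell=(A-I)\ell+\alpha_k\big((a_i^T\ell)e_i-\operatorname{diag}(a_i)\ell\big).$$

The signal $w^\ell$ is a deterministic linear function of $\ell$ and always has zero sum. Its frequency response is therefore a pure transient $\varphi^\ell$. Apply Young's convolution inequality in (3) to the ramp and to the jumps. Since $\sum_k\alpha_k=2\alpha_0$, this gives
$$\int_0^\infty|\varphi^\ell|^2dt\le C\big(T_0^{-1}+\alpha_0^2\big)|\ell|^2.$$

By (13), $w^d$ is a causal function of $(d^0,Y)$ that does not involve $\ell$. Proceeding episode by episode, $Y$ and all messages are thus fixed functions of the pair $(d^0,\tilde Y)$, where $\tilde Y=\int\varphi^\ell dt+\sigma W$.

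Given $\ell$, the two members of this pair are independent, and $d^0$ is Gaussian with mean $-A\ell$ and covariance $\kappa^2I$. Data processing and the Cameron–Martin formula give
$$\mathrm{KL}(\mathbb P_\ell\Vert\mathbb P_{\ell'})\le\frac{|A(\ell-\ell')|^2}{2\kappa^2}+\frac1{2\sigma^2}\int_0^\infty|\varphi^{\ell-\ell'}|^2dt\le C\big(\kappa^{-2}+T_0^{-1}+\alpha_0^2\big)|\ell-\ell'|^2.$$
Choose the parameters so that the last coefficient is at most $\delta$. Then $L(T)\le\mathbb E\,\mathrm{KL}(\mathbb P_\ell\Vert\mathbb P_0)\le N\delta$. ∎
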